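# Optimal ReLU Networks: Identifiability and Stable Non-Uniqueness via Sample Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay and margin maximization select two-layer ReLU networks of least norm. The selected function is known to be non-unique on specially arranged datasets, but it has been unclear whether generic data remove the ambiguity, as they do for the lasso. We settle this question for networks whose weights and biases are all penalized. For minimum-norm interpolation, regression with weight decay and margin maximization alike, the optimal predictor is unique for almost every dataset of every size if and only if the input dimension is one. In each higher dimension, an open set of datasets has a continuum of optimal predictors. The ambiguity can decide generalization: for a distribution with a density, with high probability, one global maximum-margin network has test error zero and another has test error close to one. The proofs read the KKT conditions as evaluations of a data-dependent map, and use sample splitting to make a degenerate dataset stable under all small perturbations.

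## 1 Introduction

Much of the theory of overparameterized networks describes training through a norm minimization problem. Weight decay poses this problem explicitly, and gradient methods on classification losses are biased toward it (Lyu and Li, 2020; Chizat and Bach, 2020). Such a description specifies the learned predictor only if all minimizers compute the same function.

Shen, Wang, Qian and Lei (2026) ask when a trained network determines its training data. They observe that each neuron of a KKT point supplies one evaluation of a map built from the weighted samples. They also introduce sample splitting, which replaces a sample by nearby offspring with the same total weight and mean. We apply these two ideas in the opposite direction.

*Question 1. Identifiability: Do generic training data determine the optimal ReLU predictor?*

For the lasso, generic inputs give a unique solution for all labels (Tibshirani, 2013). Two-layer ReLU training is a lasso over a continuum of features, and the earlier counterexamples to uniqueness use specially arranged data (Kim et al., 2025). One might therefore expect a positive answer. We show that the answer is positive in dimension one and negative in every higher dimension.

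*Question 2. Generalization: Can two optimal networks for the same random sample have different test errors?*

We show that the difference can be nearly as large as possible.

Our results are the following.

- For univariate inputs outside a null set, the optimal predictor is unique for all labels and all regularization strengths (Theorem 4.1).
- For every $d\ge2$ and $n\ge64$, uniqueness fails on an open set of datasets. With $O(d^2)$ samples, the set of optimal predictors can have dimension exponential in $d$ throughout an open set (Theorem 4.2).
- On i.i.d. data with a density, global margin maximizers can have test errors $0$ and $1-o(1)$ (Theorem 6.1).

## 2 Related Work

**Univariate networks.** With unpenalized biases, minimum-norm interpolants are often non-unique already on the line (Savarese et al., 2019; Hanin, 2021). Penalizing the biases, as implicit bias does, changes the picture. Boursier and Flammarion (2023) prove uniqueness of the univariate interpolant when a free affine term is allowed. Drabik et al. (2026) prove uniqueness for univariate classification, with or without that term, under an assumption on the label switches. For regression without the affine term, Kim et al. (2025) give univariate counterexamples. Theorem 4.1 shows that the inputs of all such examples form a null set.

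**Optimal sets in higher dimension.** Mishkin and Pilanci (2023) describe the optimal set as a polytope and give linear independence criteria for uniqueness. Del Grande et al. (2026) give sufficient conditions through dual certificates. Neither work decides whether generic data give uniqueness. The closest result to ours is that of Kim et al. (2025), who exhibit particular datasets, including planar ones, with several minimum-norm interpolants. To our knowledge, no earlier example has been shown to survive perturbation of the data.

**Splitting and rigidity.** Sample splitting is taken from Shen et al. (2026), who adapt the neuron splitting of Liu et al. (2019). Refael et al. (2025) split samples to show that different datasets can explain one ReLU network. Our regularity condition is modeled on the rigidity theory of bar frameworks (Asimow and Roth, 1978). Our planar example starts from a zonotope inscribed in a sphere, a class studied by Manecke and Sanyal (2022). Differentiation with respect to the data, which we use in dimension one, also appears in Wang's (2026) proof of almost sure uniqueness for the Gaussian mixture NPMLE.

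## 3 Problem Setup

**Setup.** For $x\in\mathbb R^d$ write $\bar x=(x,1)$. A network of arbitrary finite width computes $\Phi(\theta;x)=\sum_ja_j(w_j^\top\bar x)_+$. Given distinct inputs $x_1,\dots,x_n$ with labels $y_i$, we consider three problems:

$$
\begin{aligned}
\text{(I)}\quad&\min\ \tfrac12\|\theta\|^2\quad\text{s.t. }\Phi(\theta;x_i)=y_i\ \text{ for all }i,\\
\text{(R)}\quad&\min\ \tfrac12\textstyle\sum_i(\Phi(\theta;x_i)-y_i)^2+\tfrac\tau2\|\theta\|^2\qquad(\tau>0),\\
\text{(M)}\quad&\min\ \tfrac12\|\theta\|^2\quad\text{s.t. }y_i\Phi(\theta;x_i)\ge1\ \text{ for all }i\qquad(y_i=\pm1).
\end{aligned}
$$

An *optimal predictor* is the function computed by a global minimizer. Different parameterizations of one function are not distinguished.

By rescaling neurons, we may replace $\theta$ by a signed measure $\nu$ on the unit sphere $\mathbb S\subset\mathbb R^{d+1}$. The output is $\Phi_\nu(x)=\int(w^\top\bar x)_+\,d\nu(w)$, and $\frac12\|\theta\|^2$ becomes the total variation $\|\nu\|$. The problems are then convex, so the optimal predictors form a convex set.

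**KKT conditions.** For $b\in\mathbb R^n$ let
$$g_b(w)=\sum_ib_i(w^\top\bar x_i)_+ .$$
The following duality statement is standard. Appendix A.1 gives a proof.

**Lemma 3.1.** *Each problem has a solution. A measure $\nu$ is optimal if and only if there is $b$ with $|g_b|\le1$ on $\mathbb S$ and $\int g_b\,d\nu=\|\nu\|$ such that, for all $i$:*

- *in* (I), $\Phi_\nu(x_i)=y_i$;
- *in* (R), $\Phi_\nu(x_i)=y_i-\tau b_i$;
- *in* (M), $y_i\Phi_\nu(x_i)\ge1$, $y_ib_i\ge0$ *and* $b_i(\Phi_\nu(x_i)-y_i)=0$.

*Such a vector $b$, called a certificate, works for every optimal $\nu$. Every optimal $\nu$ has finite support.*

A unit vector $w$ with $|g_b(w)|=1$ is a *contact*. The condition $\int g_b\,d\nu=\|\nu\|$ says that $\nu$ lives on the contacts and has the sign of $g_b$ there. If a contact is orthogonal to no $\bar x_i$, stationarity gives

$$\sum_i\mathbf 1[w^\top\bar x_i>0]\,b_i\bar x_i=g_b(w)\,w. \tag{3.1}$$

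This is the ReLU form of the evaluation identity of Shen et al. (2026). They solve such identities for the data. We use them to constrain the neurons: up to sign, the neurons are unit vectors that obey every linear relation among their activation patterns.

## 4 Identifiability of the Optimal Predictor

### 4.1 Univariate inputs

**Theorem 4.1.** *Let $d=1$. For every $n$ there is a null set of input tuples in $\mathbb R^n$ outside which* (I), (R) *and* (M) *each have exactly one optimal predictor, for all labels and all $\tau>0$.*

*Proof sketch.* The difference of two optimal predictors vanishes at the samples with $b_i\ne0$. If such differences exist on a set of positive measure, we can differentiate the contact equations with respect to the inputs. By (3.1), the difference then also has a vanishing generalized gradient at those samples. The circle $\mathbb S$ has too few contacts for a nonzero difference to do this. See Appendix A.2.

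### 4.2 Multivariate inputs

**Theorem 4.2.** *Consider* (I), (M), *or* (R) *with any fixed $\tau>0$.*

1. *If $d=2$ and $n\ge64$, there is a nonempty open set of datasets, each with infinitely many optimal predictors.*
2. *If $3\le k\le d$ and $n\ge2k(k+1)$, there is a nonempty open set of datasets on which the set of optimal predictors has dimension at least $2^k-1-k-\binom k2$.*

*For* (I) *and* (R)*, the set is open in inputs and labels jointly. For* (M)*, it is an open set of inputs with fixed labels.*

Taking $k=3$ shows that 24 samples suffice in every dimension $d\ge3$. Together, the two theorems answer Question 1. Theorem 4.2 is proved in the next section.

## 5 The Sample Splitting Construction

Symmetric datasets easily produce ties between networks, but a perturbation will usually break a tie. We identify conditions under which the neurons move so as to preserve it.

### 5.1 One starting point for all three problems

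**Definition 5.1.** A *seed* consists of distinct inputs $x_i$, labels $y_i=\pm1$, weights $b_i$ with $y_ib_i>0$, and a network
$$\Phi^0(x)=\sum_{j=1}^J\varepsilon_j\mu_j^0(w_j^\top\bar x)_+,\qquad \varepsilon_j=\pm1,\quad\mu^0_j>0,$$
with distinct $w_j\in\mathbb S$, such that:

- $\Phi^0(x_i)=y_i$ and $w_j^\top\bar x_i\ne0$ for all $i,j$;
- $g_b(w_j)=\varepsilon_j$ for all $j$, and $|g_b|<1$ elsewhere on $\mathbb S$.

For (R), we give the seed the labels $y_i+\tau b_i$. By Lemma 3.1, the three problems then have the same optimal predictors. These are the functions $\Phi_\mu=\sum_j\varepsilon_j\mu_j(w_j^\top\bar x)_+$ with $\mu\ge0$ and $\Phi_\mu(x_i)=y_i$ for all $i$.

Let $s_{ji}=\mathbf 1[w_j^\top\bar x_i>0]$ and define
$$\mathcal L=\Big\{\big(\textstyle\sum_is_{ji}z_i\big)_{j\le J}\ :\ z_1,\dots,z_n\in\mathbb R^{d+1}\Big\}.$$
By (3.1), $v^0=(\varepsilon_jw_j)_j$ belongs to $\mathcal L$. For $v\in\mathcal L$, define $D_v:\mathcal L\to\mathbb R^J$ by $(D_v\xi)_j=v_j^\top\xi_j$.

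**Definition 5.2.** A seed is *regular* if there is a smooth submanifold $\mathcal M\subset\mathcal L$ through $v^0$ on which all $\|v_j\|=1$, and whose tangent space at $v^0$ is $\ker D_{v^0}$. It is *full* if every function $\sum_jc_j(w_j^\top\bar x)_+$ that vanishes at all samples vanishes on a neighborhood of each sample.

Regularity says that every first-order motion preserving the lengths of the neurons extends to an exact one. It allows the length constraints to be dependent.

### 5.2 Splitting

**Lemma 5.1.** *In a seed, replace $x_i$ by $q$ offspring $x_i+\eta\delta_1,\dots,x_i+\eta\delta_q$, each with label $y_i$ and weight $b_i/q$. Suppose the $\delta_l$ are distinct, orthogonal to $\nabla\Phi^0(x_i)$, and sum to zero. For small $\eta>0$, the result is a seed with the same network and the same $\mathcal L$. Regularity and fullness are preserved.*

*Proof.* The offspring have the activation pattern of $x_i$ and lie on its level set. Their weighted mean is unchanged, so $g_b$ is unchanged on fixed neighborhoods of the $w_j$. Outside those neighborhoods, $|g_b|$ is bounded away from $1$ and changes by $O(\eta)$. Finally, an affine function that vanishes at the offspring vanishes at $x_i$. ∎

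Splitting also creates fullness. Once the samples with a given pattern affinely span the input space, they determine the affine piece there.

### 5.3 Stability analysis

For (I) and (R), a *$\delta$-perturbation* of a seed moves each input and each label by at most $\delta$. For (M), it replaces each $x_i$ by any nonempty finite set of points within distance $\delta$, all labeled $y_i$.

**Theorem 5.1.** *Let $\Phi^*$ be any optimal predictor of a full regular seed, and let $\eta>0$. There is $\delta>0$ such that every $\delta$-perturbation has an optimal predictor $\Phi$ with $|\Phi(x)-\Phi^*(x)|\le\eta\|\bar x\|$ for all $x$.*

*Proof sketch.* The perturbed certificate defines, through the left side of (3.1), a point $v\in\mathcal L$ near $v^0$ with all $\|v_j\|\le1$. Fullness and complementary slackness make a positive combination of the deficits $1-\|v_j\|^2$ negligible compared with the distance from $v$ to $\mathcal M$. Regularity makes the same combination comparable to that distance. Hence $v\in\mathcal M$, and all contacts survive together with their linear dependencies. See Appendix B.1.

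### 5.4 Two seeds

**Proposition 5.1.** *For $3\le k\le d$ there is a full regular seed in $\mathbb R^d$ with $2k(k+1)$ samples whose optimal predictors form a set of dimension at least $2^k-1-k-\binom k2$.*

Here the positive neurons are indexed by $\{\pm1\}^k$. The data see only the moments of degree at most two of their weights. See Appendix B.2.

**Proposition 5.2.** *There is a full regular seed in $\mathbb R^2$ with 64 samples and more than one optimal predictor.*

The plane has no room for the cube, and we use a configuration of 48 neurons instead. See Appendix B.3.

*Proof of Theorem 4.2.* Use Lemma 5.1 to bring the appropriate seed to exactly $n$ samples. Choose a maximal affinely independent family of its optimal predictors. Independence is witnessed at finitely many inputs, so it survives sufficiently close approximation. Apply Theorem 5.1 to each member of the family, and recall that the optimal set is convex. ∎

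## 6 Test Error of Optimal Networks

**Theorem 6.1.** *Let $d\ge3$, $\alpha\in(0,1)$ and $n_0=2d(d+1)$. There is a distribution on $\mathbb R^d\times\{\pm1\}$, with a compactly supported input density and noiseless labels, for which the following holds for every $n$. With probability at least $1-n_0e^{-\alpha n/n_0}$ over $n$ i.i.d. samples,* (M) *has one global minimizer with test error $0$ and another with test error at least*
$$(1-\alpha)(1-n2^{3-d}).$$

For $n=d^3$ and $\alpha=d^{-1/2}$, both the probability and the second error tend to one as $d\to\infty$. The normalized margin is exponentially small in $d$, so there is no conflict with margin-based generalization bounds. The proof is in Appendix C.

## 7 Discussion

Generic data determine the optimal two-layer ReLU predictor exactly when the input is univariate. In higher dimension, relations among activation patterns can keep ties in place under every small perturbation. Even convergence to a global margin maximizer may then leave the test error undetermined.

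Our open sets are constructed for this purpose. They have positive probability under any everywhere positive joint density, but we do not estimate how often non-uniqueness occurs under a standard model such as Gaussian inputs. We also do not determine which optimum gradient descent selects.

## A Proofs for Identifiability

### A.1 Proof of Lemma 3.1

The functions $w\mapsto(w^\top\bar x_i)_+$ are linearly independent, because their kinks lie on distinct hyperplanes. Hence the convex hull $K$ of the vectors $\pm((w^\top\bar x_i)_+)_i$, $w\in\mathbb S$, is the unit ball of a norm on $\mathbb R^n$. The value $\|u\|_K$ is the least $\|\nu\|$ with output vector $u$. The dual norm of $b$ is $\max_{\mathbb S}|g_b|$.

Each problem therefore minimizes $\|u\|_K+F(u)$, where $F$ is the indicator of the constraints or $\|u-y\|^2/(2\tau)$. A minimizer exists. By Fenchel duality, $u$ is optimal exactly when $\partial\|u\|_K\cap(-\partial F(u))$ is nonempty. This intersection is then the dual solution set, which does not depend on $u$. Writing it out gives the stated conditions.

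On each closed cone cut out by the hyperplanes $\bar x_i^\perp$, the function $g_b$ is linear and $|g_b(w)|\le\|w\|$. Two contacts of the same sign in one cone would violate this bound at their midpoint. So there are finitely many contacts. ∎

### A.2 Proof of Theorem 4.1

Call $x_1<\dots<x_n$ *bad* if there exist

- a vector $b$ with no zero entry such that $g=g_b$ satisfies $|g|\le1$ on $\mathbb S$, and
- a nonzero function $h(x)=\sum_wc_w(w^\top\bar x)_+$, summed over the contacts, with $h(x_i)=0$ for all $i$.

If two optimal predictors differ, Lemma 3.1 shows that the samples in the support of a certificate form a bad tuple. It suffices to show that bad tuples form a null set for every $n$. For $n=1$ the only possible contact is $\bar x_1/\|\bar x_1\|$, and no tuple is bad. Let $n\ge2$.

**Step 1: contacts on the circle.** The lines $\bar x_i^\perp$ cut $\mathbb S$ into $2n$ closed arcs, each shorter than $\pi$. Their active sets are $\emptyset$, $[n]$, and the pairs $\{1,\dots,i\}$, $\{i+1,\dots,n\}$ for $1\le i<n$. We call the arcs in these pairs *proper*. Each pair has the form $A,-A$.

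On an arc $A$ we have $g(w)=P_A^\top w$, where $P_A$ is the sum of $b_i\bar x_i$ over the active set. If $\|P_A\|\le1$, the arc has at most one contact. If $\|P_A\|>1$, only its endpoints can be contacts. If both are, their signs are opposite, by the midpoint argument of A.1. The arc with empty active set has no contact.

For each contact $w$ there are unique convex weights $t_A(w)$, on the one or two arcs containing $w$, such that
$$g(w)\,w=\sum_At_A(w)P_A .$$
In the interior of an arc this is (3.1). At an endpoint, the two one-sided tangential derivatives have weakly opposite signs, so a convex combination of them vanishes. The weights are unique because adjacent vectors $P_A$ differ by $\pm b_i\bar x_i\ne0$.

Let $s_i(w)$ be the total weight of the arcs on which $i$ is active. Then
$$g(w)\,w=\sum_is_i(w)b_i\bar x_i,\qquad (w^\top\bar x_i)_+=s_i(w)\,w^\top\bar x_i. \tag{A.1}$$

**Step 2: differentiation in the data.** There are at most $4n$ contacts, so badness is a semialgebraic condition. We use three standard facts (van den Dries, 1998). A semialgebraic set of positive measure has interior. Witnesses to a semialgebraic condition can be chosen semialgebraically. A semialgebraic map on an open set is $C^1$ on a dense open subset.

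Suppose the bad set has positive measure. On some open set of inputs we can then choose $b$, $c$ and the contacts used by $h$ as $C^1$ functions, with $g(w)$ and the sign of each $w^\top\bar x_i$ constant. The sign is allowed to be zero.

Fix a point of this set and freeze the numbers $s_i(w)$ at that point. The identity $\sum_ib_is_i(w)\,w^\top\bar x_i=\pm1$ holds throughout the set. Differentiate it at the fixed point. By (A.1), the term containing $\dot w$ is $\pm w^\top\dot w=0$. Thus
$$\sum_i\dot b_i(w^\top\bar x_i)_++\sum_ib_is_i(w)\,w^\top(\dot x_i,0)=0 .$$

Multiply by $c_w$ and sum over $w$. The first term vanishes since $h(x_i)=0$. The $\dot x_i$ are arbitrary and $b_i\ne0$, so $\sum_wc_ws_i(w)w$ is orthogonal to $(1,0)$. Its inner product with $\bar x_i$ is $h(x_i)=0$. Therefore
$$\sum_wc_ws_i(w)\,w=0\quad\text{for every }i. \tag{A.2}$$
Subtracting consecutive equations gives, for every proper arc $A$,
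$$\sum_{w\in A}c_wt_A(w)\,w=\sum_{w\in-A}c_wt_{-A}(w)\,w. \tag{A.3}$$

We now show that $h\equiv0$, a contradiction. Put $Z=\sum_ib_i\bar x_i$. Then $g(w)-g(-w)=Z^\top w$, and so $\|Z\|\le2$.

**Step 3: the case $Z=0$.** Now $g$ is even, $t_{-A}(-w)=t_A(w)$, and only proper arcs contain contacts. Equation (A.3) becomes $\sum_{w\in A}(c_w+c_{-w})t_A(w)w=0$. The contacts in one arc are linearly independent, so $c_w+c_{-w}=0$ for every contact. Hence $h$ is affine. It has at least two zeros, so $h\equiv0$.

**Step 4: the case $Z\ne0$.** We claim that if $c_wt_A(w)\ne0$ for a proper arc $A$, then $-w$ is a contact.

Suppose not. Then (A.3) is a linear relation with a nonzero coefficient on the line of $w$, so it involves at least three distinct lines. By Step 1, one arc $B\in\{A,-A\}$ has both endpoints $u,u'$ as contacts, while $-B$ has a single contact, in its interior. All three coefficients in the relation are nonzero, and $-u,-u'$ are not contacts.

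Say $g(u)=1$ and $g(u')=-1$. Then $Z^\top u>0>Z^\top u'$, so the two points of $Z^\perp\cap\mathbb S$ lie in the interiors of $\pm A$.

Since $\|P_B\|>1$, both $t_B(u)$ and $t_B(u')$ are less than one. So $u$ and $u'$ have positive weight on the respective arcs adjacent to $B$. Neither of these arcs has empty active set, and at most one has active set $[n]$. One of them is therefore a proper arc $A'\ne\pm A$. The argument above, applied to $u$ or $u'$ on $A'$, puts $Z^\perp\cap\mathbb S$ in the interiors of $\pm A'$. This is impossible, and the claim follows.

Let $c_w\ne0$. Either $w$ has all its weight on the arc with active set $[n]$, so that $w=\pm Z$, or $-w$ is a contact, so that $Z^\top w\in\{0,\pm2\}$. In both cases $w$ is parallel or orthogonal to $Z$. Thus all contacts used by $h$ lie on two orthogonal lines.

Since $g(w)\ne0$, some $i$ has $w^\top\bar x_i>0$. Then $s_i(w)=1$, and $-w$ is inactive at $x_i$. Taking the inner product of (A.2) with $w$ gives $c_w=0$. Hence $h\equiv0$. ∎

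## B Proofs for the Sample Splitting Construction

### B.1 Proof of Theorem 5.1

Write $\Phi^*=\Phi_{\mu^*}$. After moving $\mu^*$ slightly toward $\mu^0$, we may assume $\mu^*>0$. Take any sequence of $\delta_r$-perturbations with $\delta_r\to0$, together with optimal measures $\nu^r$ and certificate functions $g^r$. It suffices to approximate $\Phi^*$ along a subsequence. For $v\in\mathcal L$ let
$$N(v)=\Big\{\omega\in\mathbb R^J:\ \sum_j\omega_js_{ji}v_j=0\text{ for all }i\Big\}=(\operatorname{range}D_v)^\perp .$$

**Step 1: limits.** The certificates are bounded in $\ell_1$, and $\|\nu^r\|$ is bounded.

- In (I) and (R), linear independence gives $\max_{\mathbb S}|g_b|\ge c\|b\|_1$ uniformly near the seed. Also, $\|\nu^r\|$ is at most the inner product of the certificate with the labels.
- In (M), $2\Phi^0$ is feasible for large $r$, and the $\ell_1$ norm of the certificate equals $\|\nu^r\|$.

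Let $b_i^r$ and $z_i^r$ be the sums of $b$ and of $b\bar x$ over the points replacing $x_i$. Along a subsequence, $b^r\to b'$ and $\nu^r\to\nu$ weakly. Then $z_i^r\to b_i'\bar x_i$, $g^r\to g_{b'}$ uniformly on $\mathbb S$, and $\Phi_{\nu^r}\to\Phi_\nu$ locally uniformly. Moreover,
$$\|\nu\|\le\lim\|\nu^r\|=\lim\int g^r\,d\nu^r=\int g_{b'}\,d\nu\le\|\nu\|.$$
The other conditions of Lemma 3.1 also pass to the limit. So $\nu$ is optimal for the seed, with certificate $b'$.

Hence $\nu=\sum_j\varepsilon_j\mu_j'\delta_{w_j}$ for some $\mu'\ge0$. By fullness, $\Phi_{\mu'}$, $\Phi_{\mu^*}$ and $\Phi^0$ agree near every sample. This means
$$\mu^0-\mu'\in N(v^0),\qquad\mu^*-\mu'\in N(v^0). \tag{B.1}$$

**Step 2: the perturbed neurons.** Choose small disjoint closed caps $U_j$ about the $w_j$ on which no $w^\top\bar x_i$ vanishes. For large $r$ we have $g^r(w)=w^\top v_j^r$ on $U_j$, where $v_j^r=\sum_is_{ji}z_i^r$. Thus $v^r\in\mathcal L$.

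The vector $b'$ also certifies $\Phi^0$, so (3.1) gives $v^r\to v^0$. In particular $\varepsilon_jv_j^r/\|v_j^r\|\in U_j$, which forces $\|v_j^r\|\le1$.

Put $\Delta_j^r=\frac12(1-\|v_j^r\|^2)\ge0$. The cap $U_j$ contains a contact only if $\Delta_j^r=0$, and that contact is $\varepsilon_jv_j^r$. The masses $\mu_j^r=|\nu^r|(U_j)$ therefore satisfy
$$\langle\mu^r,\Delta^r\rangle=0,\qquad\mu^r\to\mu'.$$
Since $\|\nu^r\|\to\|\nu\|$, the mass outside the caps tends to zero.

**Step 3: all contacts survive.** By the inverse function theorem, we can write $v^r=m^r+\xi^r$, where $m^r\in\mathcal M$, $m^r\to v^0$, and $\xi^r\to0$ lies in the orthogonal complement of $\ker D_{v^0}$ in $\mathcal L$. Since $\|m_j^r\|=1$,
$$\Delta^r=-D_{v^0}\xi^r+o(\|\xi^r\|).$$

The map $D_{v^0}$ is injective on that complement, $\mu^0>0$, and $\Delta^r\ge0$. So $\langle\mu^0,\Delta^r\rangle\ge c\|\xi^r\|$ for some $c>0$ and all large $r$. On the other hand, (B.1) gives
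$$\langle\mu^0,\Delta^r\rangle=\langle\mu^0-\mu',\Delta^r\rangle+\langle\mu'-\mu^r,\Delta^r\rangle=o(\|\xi^r\|).$$
Hence $\xi^r=0$ and $v^r\in\mathcal M$ for large $r$.

**Step 4: all dependencies survive.** The kernel of $D_{v^r}$ contains the tangent space of $\mathcal M$ at $v^r$, so $\operatorname{rank}D_{v^r}\le\operatorname{rank}D_{v^0}$. The reverse inequality holds by lower semicontinuity. Therefore $N(v^r)\to N(v^0)$, and we can choose $\omega^r\in N(v^r)$ tending to $\mu^*-\mu'$.

Add $\sum_j\varepsilon_j\omega_j^r\delta_{\varepsilon_jv_j^r}$ to $\nu^r$. By the definition of $N(v^r)$, no training output changes. The new masses $\mu^r+\omega^r$ tend to $\mu^*>0$, so the new measure lives on contacts with the correct signs. It is optimal by Lemma 3.1. Its atoms in the caps converge to those of $\Phi^*$, and its remaining mass tends to zero. This gives the required approximation. ∎

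### B.2 Proof of Proposition 5.1

Both constructions use the following observation. Suppose $z=\beta^+\bar x^+-\beta^-\bar x^-$ with $\beta^\pm>0$. Since ReLU is homogeneous, nondecreasing and 1-Lipschitz,
$$\beta^+(w^\top\bar x^+)_+-\beta^-(w^\top\bar x^-)_+=\lambda\,z^\top w\quad\text{for some }\lambda=\lambda(w)\in[0,1]. \tag{B.2}$$
We take $\lambda=1$ if both points are active and $\lambda=0$ if neither is.

**Network and data.** Identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^d$. Let $t=\sqrt{k/3}$ and $C=4k/t$, and set
$$\Phi^0(x)=C\sum_{\sigma\in\{\pm1\}^k}(\sigma^\top x-t)_+-4 .$$
The positive neurons are the unit vectors $w_\sigma=(\sigma/(2t),-\frac12)$. The constant is a negative neuron $w_*=(0,1)$.

On each of the $k$ axes, $\Phi^0(re_l)=2^{k-1}C(|r|-t)_+-4$. Choose $t<p<q$ at which this equals $-1$ and $1$, respectively. Place positive samples at $\pm qe_l$ with weight $\beta^+$, and negative samples at $\pm pe_l$ with weight $-\beta^-$, where
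$$\beta^+=\frac{1/(2t)+p/(2k)}{q-p},\qquad\beta^-=\beta^++\frac1{2k}.$$
The pair on the half-axis $\pm e_l$ then has $z_{l,\pm}=(\pm e_l/(2t),-1/(2k))$.

**Certificate.** By (B.2), for each $w$ we have $g_b(w)=\zeta^\top w$ for some $\zeta$ in the zonotope $\sum_{l,\pm}[0,z_{l,\pm}]$. Consider a subset sum that uses one generator from each of $i$ axes and both generators from $j$ other axes. Since $j\le k-i$, its squared norm is
$$\frac{3ki+(i+2j)^2}{4k^2}\le\frac{3ki+(2k-i)^2}{4k^2}=1-\frac{i(k-i)}{4k^2}.$$

So the zonotope lies in the unit ball, and its only unit vectors are the $w_\sigma$ and $-w_*$. Hence $|g_b|<1$ on $\mathbb S$ except possibly at $\pm w_\sigma$ and $\pm w_*$. Direct evaluation gives
$$g_b(w_\sigma)=1,\qquad g_b(w_*)=-1,\qquad g_b(-w_\sigma)=\tfrac12,\qquad g_b(-w_*)=0 .$$
We therefore have a seed.

**Fullness.** Split each positive sample into $k$ affinely independent points of its level hyperplane in $\mathbb R^k$. Together with the negative sample that has the same pattern, they affinely span $\mathbb R^k$. The neurons depend only on these $k$ coordinates, so the seed is full. It has $2k(k+1)$ samples.

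**Regularity.** The elements of $\mathcal L$ are
$$v_\sigma=m+\sum_l\sigma_lu_l,\qquad v_*=2m,$$
with $m,u_1,\dots,u_k\in\mathbb R^{d+1}$ arbitrary. The vector of squared lengths is a linear function $\Lambda$ of the Gram matrix $\Gamma$ of $(m,u_1,\dots,u_k)$.

At $v^0$ these $k+1$ vectors are linearly independent, so the Gram map is a submersion onto symmetric matrices. Hence $\mathcal M=\Gamma^{-1}(\Gamma(v^0)+\ker\Lambda)$ is a manifold near $v^0$. Its tangent space is $\ker(\Lambda\circ d\Gamma)=\ker D_{v^0}$.

**Optimal predictors.** Let $c:\{\pm1\}^k\to[-1,1]$ be orthogonal to all polynomials of degree at most two, and define
$$\Phi^c(x)=\Phi^0(x)+C\sum_\sigma c_\sigma(\sigma^\top x-t)_+ . \tag{B.3}$$
Near the samples of the half-axis $\pm e_l$, the added term is $C\sum_\sigma c_\sigma\frac{1\pm\sigma_l}2(\sigma^\top x-t)=0$. So $\Phi^c$ is optimal. The hyperplanes $\sigma^\top x=t$ are distinct, so different $c$ give different functions. These $c$ form a set of dimension $2^k-1-k-\binom k2$. ∎

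### B.3 Proof of Proposition 5.2

Let $V\subset\mathbb R^3$ consist of the 40 vectors obtained from
$$(14,5,0),\qquad(14,4,3),\qquad(13,4,6)$$
by changing signs and exchanging the first two coordinates. All have length $\rho=\sqrt{221}$. Let $E\subset\mathbb R^2$ consist of the eight unit vectors along the axes and diagonals. The positive neurons will be $V/\rho$, and the negative neurons will be $(f,0)$ for $f\in E$.

We fix small $\delta,\eta\in(0,1)$, and then a large $L$.

**Step 1: a convex model for the certificate.** Write $w=(w_1,w_2,w_3)=(u,w_3)$ and define
$$
\begin{aligned}
Q_\delta(w)&=\tfrac12\sum_\pm\big[\max(|w_1\pm3\delta w_2|,3|w_3|)+\max(|w_2\pm3\delta w_1|,3|w_3|)\big],\\
\gamma_\delta(w)&=4(|w_1|+|w_2|)+9\max(|w_1|,|w_2|)+Q_\delta(w)\\
&=\sum_{e\in E}\beta_e(e^\top u)_++Q_\delta(w).
\end{aligned}
$$
Here $\beta_e=4$ on the axes and $\beta_e=9/\sqrt2$ on the diagonals.

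The function $\gamma_0$ is convex and homogeneous, and its gradients are exactly the elements of $V$. So $\gamma_0(w)=\max_{v\in V}v^\top w$. For small $\delta$ we have $\gamma_\delta=\gamma_0$ on fixed neighborhoods of $V/\rho$, and $\gamma_\delta\to\gamma_0$ uniformly on $\mathbb S$. Hence, for small $\delta$,
$$\gamma_\delta\le\rho\ \text{ on }\mathbb S,\quad\text{with equality exactly on }V/\rho. \tag{B.4}$$

For $e,f\in E$ with $f\perp e$, set $p_e=\frac12(\rho+\gamma_\delta(f,0))$. Since $\gamma_0(f,0)$ is $14$ or $19/\sqrt2$, we have $p_e>14$.

**Step 2: the network.** Let
$$\Psi(x)=\sum_{v\in V}(v^\top\bar x)_+-(94-\eta)(|x_1|+|x_2|)-42(|x_1+x_2|+|x_1-x_2|).$$
It is invariant under the symmetries of the square. Summing the active neurons gives the following formulas.

| Location | Sum over $V$ | $\Psi(x)$ |
|---|---|---|
| near $(\frac13,0)$ | $94x_1+60$ | $60-(84-\eta)x_1-(94-\eta)\lvert x_2\rvert$ |
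| far out, near direction $(1,0)$ | $178x_1$ | $\eta x_1-(94-\eta)\lvert x_2\rvert$ |
| far out, near direction $(1,1)$ | $136(x_1+x_2)$ | $\eta(x_1+x_2)-42\lvert x_1-x_2\rvert$ |

Put $\kappa=\Psi(\frac13,\delta)\in(31,33)$ and $\Phi^0=\Psi/\kappa$.

**Step 3: the data.** Place eight *inner* samples at $(\pm\frac13,\pm\delta)$ and $(\pm\delta,\pm\frac13)$, with label $1$ and weight $\frac32$. Their contribution to the certificate is $6w_3+Q_\delta(w)$.

Next consider each of the 16 pairs $(e,f)\in E^2$ with $e\perp f$. Far out near direction $e$, on the side of $f$, we have $\Phi^0(x)=G^\top x$ with $G=(\eta_ee-m_ef)/\kappa$. Here $(\eta_e,m_e)$ is $(\eta,94-\eta)$ on the axes and $(\sqrt2\,\eta,42\sqrt2)$ on the diagonals. Set
$$z'=\tfrac12\beta_ee-p_ef,\qquad z_{e,f}=(z',-\tfrac34),\qquad\beta^\pm=\tfrac12\big(G^\top z'\mp\tfrac34\big).$$
Both $\beta^\pm$ are positive, since $G^\top z'>59\cdot14/33$. Place two *outer* samples at
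$$x^+=L\Big(e+\frac{\eta_e}{m_e}f\Big)+\frac G{\|G\|^2},\qquad x^-=\frac{\beta^+x^+-z'}{\beta^-},$$
with labels $\pm1$ and weights $\pm\beta^\pm$. Then $G^\top x^\pm=\pm1$ and $\beta^+\bar x^+-\beta^-\bar x^-=z_{e,f}$.

As $L\to\infty$, both points go to infinity in the direction $e+(\eta_e/m_e)f$, where $0<\eta_e/m_e<\frac1{10}$. So for large $L$ they share an activation pattern, lie on no kink, and satisfy $\Phi^0(x^\pm)=\pm1$. The inner samples also lie on no kink.

**Step 4: the certificate.** By (B.2), these weights produce
$$g(w)=6w_3+Q_\delta(w)+\sum_{(e,f)}\lambda_{e,f}\,z_{e,f}^\top w,\qquad\lambda_{e,f}\in[0,1].$$
Let $w\in\mathbb S$. Up to an error $O(\|u\|)$ with an absolute constant, $g(w)$ equals $6w_3+6|w_3|-\frac34w_3\sum\lambda_{e,f}$, which lies in $[0,12]$. So $|g(w)|<\rho$ whenever $\|u\|\le r_0$, for an absolute constant $r_0\in(0,\frac12)$.

Now let $\|u\|\ge r_0$. Choose $f\in E$ closest in angle to $u$, and $e\in E$ with $e\perp f$ and $e^\top u\ge0$. For large $L$, uniformly in $w$:

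- $\lambda_{e',f'}=\mathbf 1[u^\top e'>0]$ for $e'\ne\pm e$, because $|u^\top e'|\ge\|u\|\sin\frac\pi8$;
- $\lambda_{e,f}=1$ and $\lambda_{-e,-f}=0$.

Put $a=1-\lambda_{e,-f}$, $a'=\lambda_{-e,f}$ and $T=\frac12\beta_e\,e^\top u+p_e\,f^\top u$. Then
$$g(w)=\gamma_\delta(w)-a\big(T-\tfrac34w_3\big)-a'\big(T+\tfrac34w_3\big).$$

If $T<\frac34|w_3|$, then $\|u\|<0.06$. In that case $0\le\gamma_\delta(w)\le\rho\|u\|+6<7$ and $|g(w)-\gamma_\delta(w)|\le\frac32$. So $|g(w)|<\rho$.

Otherwise $\gamma_\delta(w)-2T\le g(w)\le\gamma_\delta(w)$. The function $\gamma_\delta(w)-\beta_e|e^\top u|$ is convex, and it is even in each of the coordinates $e^\top u$ and $w_3$. It is therefore at least its value when both are set to zero, namely $\gamma_\delta(f,0)\,f^\top u$. By the definition of $p_e$,
$$-\rho\,f^\top u\le g(w)\le\gamma_\delta(w).$$

With (B.4), this shows that $|g|<\rho$ except at the 48 neurons. On $V/\rho$ we have $a=a'=0$, so $g=\rho$. At $(f,0)$ we have $a=a'=1$, so $g=-\rho$. Dividing all weights by $\rho$ gives a seed.

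**Step 5: fullness.** Split each of the 24 positive samples in two, which gives 64 samples. Let $h$ be a combination of the 48 neurons that vanishes at all of them. Each outer pattern now has three non-collinear samples, so the affine piece of $h$ there is zero.

The patterns $(e,f)$ and $(e,-f)$ differ only in the neurons $\pm(f,0)$. The coefficients of these two neurons therefore sum to zero, and together they contribute a linear function. So $h$ is affine on a neighborhood of $(\frac13,0)$ that contains the four nearby samples. These are not collinear, so $h$ vanishes there. The other inner groups are symmetric.

**Step 6: regularity.** We first describe $\mathcal L$, viewing activation patterns as functions on the 48 neurons. The patterns $(e,f)$ and $(-e,-f)$ add up to $1$. Hence the span of the patterns is the span of the constants and the odd functions $w\mapsto\operatorname{sign}(w^\top\bar x_i)$. The differences between $(e,f)$ and $(e,-f)$ generate all odd functions supported on the negative neurons. On $V$, the sign functions are, up to sign, those of $v_1$, $v_2$, $v_1\pm v_2$, $v_1\pm3v_3$ and $v_2\pm3v_3$.

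For $v\in V$, let $\epsilon_s=\operatorname{sign}v_s$, and let $\succ$ order the indices $1,2,3$ by the sizes of $|v_1|,|v_2|,3|v_3|$. An element of $\rho\mathcal L=\mathcal L$ is thus a constant vector plus an odd part. The odd part is arbitrary on the negative neurons. Taking sums and differences of the sign functions shows that on $V$ it equals
$$\epsilon_1u_1+\epsilon_2u_2+\epsilon_3u_3,\qquad u_s=A_s+\sum_{t:\,s\succ t}A_{st},$$
where $A_3=0$ and the other eight vectors $A$ are arbitrary. The point $\rho v^0$ has zero constant part and
$$A_l=4e_l,\quad A_{l3}=e_l,\quad A_{3l}=3e_3\quad(l=1,2),\qquad A_{12}=9e_1,\quad A_{21}=9e_2 .$$
The orders $123$, $132$, $312$ give the lengths $(14,5,0)$, $(14,4,3)$, $(13,4,6)$. The other three orders follow by exchanging $1$ and $2$.

Take an element of $\ker D_{v^0}$. Comparing its equations at $w$ and $-w$ shows that its constant part is orthogonal to all neurons, and so is zero. The negative neurons can move freely on the sphere in antipodal pairs. On $V$, varying the signs $\epsilon_s$ gives, for each order,
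$$u_s^\top\dot u_t+u_t^\top\dot u_s=0\quad(s\ne t),\qquad\sum_su_s^\top\dot u_s=0. \tag{B.5}$$

*Off-axis components.* Fix $s\ne t$. For each order with $u_s,u_t\ne0$, the first equation in (B.5) defines a rate $(\dot u_s)_t/\|u_s\|=-(\dot u_t)_s/\|u_t\|$. Two orders that share the expression for $u_s$ or for $u_t$ have the same rate. An infinitesimal rotation in the $(s,t)$ plane shifts all these rates equally and affects no other components.

For $(s,t)=(1,2)$, the orders $123,132,312$ share one rate, and the orders $213,231,321$ share another. Comparing $u_1$ in $132$ and $312$, and then in $213$ and $231$, shows that both rates equal $(\dot A_{13})_2$. So one rotation removes all $(1,2)$ components.

For $(s,t)=(1,3)$, the orders $312,321,231$ share a rate, which a rotation removes. This gives $(\dot A_1)_3=(\dot A_{12})_3=(\dot A_{31})_1=(\dot A_{32})_1=0$. The order $132$ then gives $(\dot A_{13})_3=0$. The pair $(2,3)$ is symmetric.

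*On-axis components.* What remains changes only the eight lengths of the vectors $A$. It is subject to the linearizations of the six equations $\sum_s\|u_s\|^2=\rho^2$. We show that these are independent.

Let $(\ell_\pi)$ be a linear relation among them, indexed by the orders. The coefficient of $A_{12}$, and the difference of the coefficients of $A_2$ and $A_{21}$, give
$$14\ell_{123}+14\ell_{132}+13\ell_{312}=0,\qquad5\ell_{123}+4\ell_{132}+4\ell_{312}=0 .$$
So $(\ell_{123},\ell_{132},\ell_{312})=r(4,9,-14)$. By symmetry, $(\ell_{213},\ell_{231},\ell_{321})=r'(4,9,-14)$. The coefficients of $A_{31}$ and $A_{32}$ give $84r+57r'=57r+84r'=0$. Hence $r=r'=0$.

By the implicit function theorem, the axis-aligned solutions form a smooth surface. Its rotations, together with the free motions of the negative neurons, form a manifold $\mathcal M$ near $v^0$. We have shown that its tangent space is all of $\ker D_{v^0}$. The seed is regular.

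**Step 7: a second optimal predictor.** For $v\in V$, let $c_v$ be $\operatorname{sign}\big(v_1v_2(v_1^2-v_2^2)\big)$ times $8$, $9$ or $-14$, according as $|v_3|=0$, $3$ or $6$. Put $h(x)=\sum_vc_v(v^\top\bar x)_+$. Since $c_{-v}=c_v\ne0$, the function $h$ has a kink along each line $v^\top\bar x=0$. So $h\not\equiv0$.

Each reflection of the square changes the sign of $h$. To show that $h$ vanishes near all samples, it therefore suffices to compute $\sum c_vv$ over the active neurons at the three locations of Step 2. After the cancellations due to signs, the results are:

- far along $(1,0)$, the vector $(0,S-S',0)$;
- far along $(1,1)$, the vector $(-S,S,0)$;
- near $(\frac13,0)$, the vector $(0,S'',0)$.

Here
$$
\begin{aligned}
S&=2\cdot8\cdot5+4\cdot9\cdot4-4\cdot14\cdot4=0,\\
S'&=2\cdot8\cdot14+4\cdot9\cdot14-4\cdot14\cdot13=0,\\
S''&=2\cdot8\cdot5+4\cdot9\cdot4-2\cdot8\cdot14=0 .
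\end{aligned}
$$
Thus $\Phi^0+sh$ is optimal for all small $|s|$. ∎

## C Proof of Theorem 6.1

Use the seed of Appendix B.2 with $k=d$. It has $n_0$ samples. For $\sigma\in\{\pm1\}^d$ let $x_\sigma=t(d+1)\sigma/d^2$. Then $\sigma^\top x_\sigma-t=t/d$. Every other positive neuron is inactive at $x_\sigma$, because $(d+1)(d-2)<d^2$. The predictors (B.3) therefore satisfy $\Phi^c(x_\sigma)=4c_\sigma$.

For any function $\xi:\{\pm1\}^{d-3}\to\{\pm1\}$, let
$$c_\sigma=\tfrac12\sigma_1\sigma_2\sigma_3\,\xi(\sigma_4,\dots,\sigma_d).$$
Each monomial of degree at most two omits one of $\sigma_1,\sigma_2,\sigma_3$, so it is orthogonal to $c$. We obtain finitely many optimal predictors $\Phi^\xi$ of the seed, with
$$\Phi^\xi(x_\sigma)=2\sigma_1\sigma_2\sigma_3\,\xi(\sigma_4,\dots,\sigma_d).$$

Call the seed inputs and the points $x_\sigma$ *centers*. Choose $\eta>0$ so that $\eta\|\bar x\|\le\frac14$ within distance $1$ of every center. Choose $\delta\le1$ so that Theorem 5.1 for (M) applies to every $\Phi^\xi$ with this $\eta$. Make $\delta$ small enough that, on each $\delta$-ball about a center, every $\Phi^\xi$ stays within $\frac14$ of its value at the center.

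Define the distribution as follows.

1. With probability $\alpha$, pick a labeled seed sample uniformly.
2. Otherwise, pick $(x_\sigma,\sigma_1\sigma_2\sigma_3)$ with $\sigma$ uniform.
3. In both cases, add to the input a vector drawn uniformly from the $\delta$-ball.

The training inputs are almost surely distinct. By a union bound, every seed sample is picked at least once with probability at least $1-n_0e^{-\alpha n/n_0}$. On this event, the training points of the first kind form a $\delta$-perturbation of the seed.

For each $\xi$, this subsample therefore has an optimal predictor $\tilde\Phi^\xi$ that stays, on every ball, within $\frac12$ of the value of $\Phi^\xi$ at the center. It classifies all seed balls correctly. On the ball about $x_\sigma$, its margin is at least $\frac32$ if $\xi(\sigma_4,\dots,\sigma_d)=1$, and at most $-\frac32$ otherwise.

Suppose $\xi=1$ on every suffix $(\sigma_4,\dots,\sigma_d)$ that occurs in the training set. Then $\tilde\Phi^\xi$ satisfies all the constraints of (M). Since it is optimal for a subset of them, it is optimal for the whole sample.

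The choice $\xi\equiv1$ gives test error $0$, which also shows that the labels are noiseless. Now choose $\xi=1$ on the observed suffixes and $\xi=-1$ on all others. At most $n$ of the $2^{d-3}$ suffixes are observed, so this global minimizer has test error at least $(1-\alpha)(1-n2^{3-d})$. ∎
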